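# An Eckart–Young–Mirsky Theorem for Metric Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the best low-dimensional approximation of a sample from a metric space depends on how the errors are aggregated, and show that it essentially does not. Every sample admits a single set of doubling dimension $O(d+\log\frac1\varepsilon)$ that is within $1+\varepsilon$ of every $d$-dimensional set, in every symmetric norm of the residuals. The packing numbers of this set keep the exponent $d$. Only their leading constant grows, by a factor that we determine to be $\Theta(\frac1\varepsilon\log\frac1\varepsilon)$ for fixed $d$. We also give an algorithm with ratio $2+\varepsilon$ for all these norms at once. It preserves the exponent and, for polynomial aspect ratio, runs in near-linear time regardless of the ambient dimension. No near-linear-time algorithm has ratio below $2$.

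## 1 Introduction

Principal component analysis spares its user the choice of an objective. By the theorems of Eckart–Young [6] and Mirsky [16], the truncated singular value decomposition minimizes every unitarily invariant norm of the residual matrix, and the minimizing subspaces of different ranks are nested.

Gottlieb, Kontorovich and Krauthgamer [10] proposed a counterpart of PCA for a sample $x_1,\dots,x_n$ in a metric space $(\mathcal X,\rho)$. Their *Low-Dimensional Mapping* (LDM) problem asks for a subset $T$ of the sample, of doubling dimension at most $d$, that minimizes $\sum_i\rho(x_i,T)$. The sum is one objective among many. One may equally care about the sum of squares, the largest error, or the number of points that are not reproduced exactly. The residual is now a vector indexed by the sample, and its natural symmetries are permutations rather than rotations. This suggests a question.

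> Is a single low-dimensional set nearly optimal for all symmetric norms of the residual vector?

There is reason to expect a negative answer. For $k$-clustering, such a guarantee requires $\Omega(k\log n)$ centers [15, 9]. For linear subspaces it requires dimension $\Omega(\log n)$, even to compete against lines (Section 3). We show that for the doubling dimension the answer is positive, with no dependence on $n$.

**Our contribution.** The results are sharpest in Assouad's two-parameter description of dimension [1]. A set is *$(A,d)$-homogeneous* if each of its subsets of aspect ratio $\Delta$ has at most $A\Delta^d$ points. Sets of doubling dimension $d$ satisfy this with $A=4^d$.

In Section 4 we prove that every sample has an $(A',d)$-homogeneous set $T$, with $A'=A\cdot O(\frac1\varepsilon\log\frac d\varepsilon)$, such that
$$\#\{i:\rho(x_i,T)>(1+\varepsilon)r\}\ \le\ (1+\varepsilon)\,\#\{i:\rho(x_i,U)>r\}$$
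for every $(A,d)$-homogeneous $U$ and every $r\ge0$; see Theorem 4.1. This inequality controls all symmetric norms, and at $r=0$ it controls the number of outliers. The sets for different dimensions can be chosen nested (Corollary 4.2). The ratio $A'/A$ is optimal up to an absolute constant whenever $\varepsilon\le1/d$ (Theorem 4.4). If an approximation factor polynomial in $d$ is acceptable, then $A'$ can be nearly $A+1$.

That construction is not efficient. In Section 5 we give an algorithm that achieves the same inequality with $(2+\varepsilon)r$ on the left, again with exponent $d$; see Theorem 5.1. For constant $\varepsilon$, target doubling dimension $d$ and polynomial aspect ratio, its expected runtime is $2^{O(d)}n\log^2n$. The factor $2$ is optimal for near-linear time, unconditionally (Theorem 5.6).

In comparison, the algorithm of [10] treats only the sum of distances. It has ratio $624$, returns a set of dimension about $82d$, and its runtime bound is exponential in the dimension of the *input*. The exponent matters for learning, because it determines the rate at which the complexity of Lipschitz classifiers on the reduced sample decays (Corollary 5.7).

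**Related work.** The closest works are [10] and that of Gottlieb and Krauthgamer [11], who give a bicriteria algorithm for deleting the fewest points to reach a target doubling dimension. The two problems were treated by different methods, and our output solves both in the bicriteria sense. The idea of discarding an entire set that witnesses high dimension comes from [11]. Our hierarchy of nets follows [14, 13], and random sampling of poorly covered points is familiar from clustering with outliers, e.g. [3]. Driemel et al. [4] cluster high-dimensional points using centers from a doubling set, which in their setting is part of the input.

Simultaneous approximation of all symmetric norms was developed by Kumar and Kleinberg [15], Goel and Meyerson [8], and Golovin et al. [9]; see also [12]. For clustering, one takes the union of solutions for geometrically spaced thresholds and pays a factor of order $\log n$. We start from such a union too. The new step is to prune each solution against the much coarser ones, so that only boundedly many are visible at any scale. When the norm is given in advance, constant-factor clustering algorithms avoid the $\log n$ loss [2, 17], but their output depends on the norm. We know of no earlier simultaneous guarantee under a constraint on the doubling dimension.

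## 2 Definitions and notation

Throughout, $A,d\ge1$, logarithms are to base 2, and $O(\cdot)$ hides absolute constants.

**Metric spaces.** The sample $S=(x_1,\dots,x_n)$, $n\ge2$, lies in a metric space $(\mathcal X,\rho)$, and repeated points are counted separately. Approximating sets $T,U\subseteq\mathcal X$ are finite and nonempty. Taking $\mathcal X=S$ gives the setting of LDM. Balls $B(x,r)$ are closed, and $\rho(x,\emptyset)=\infty$.

**Dimension.** The doubling dimension $\operatorname{ddim}(U)$ is $\log\lambda$, where $\lambda$ is the least integer such that every ball of the space $U$ is covered by $\lambda$ balls of $U$ of half the radius. For $0<a\le b$, an *$[a,b]$-set* is a set whose interpoint distances all lie in $[a,b]$. Thus $U$ is $(A,d)$-homogeneous if, for all $a\le b$, every $[a,b]$-set in $U$ has at most $A(b/a)^d$ points. The following facts are standard.

**Lemma 2.1.**
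*(a) If $\operatorname{ddim}(U)\le d$, then $U$ is $(4^d,d)$-homogeneous.*
*(b) If $U$ is $(A,d)$-homogeneous, then $\operatorname{ddim}(U)\le2d+\log A$.*
*(c) If $U$ is $(A,d)$-homogeneous and $r<a/2$, then any $[a,b]$-set has at most $A\big(\frac{b+2r}{a-2r}\big)^d$ points within distance $r$ of $U$.*

*Proof.* For (a), an $[a,b]$-set lies in a ball of radius $b$, and at most $\log(4b/a)$ halvings bring the radius below $a/2$. For (b), take a maximal subset of a ball of radius $R$ with interpoint distances above $R/2$. It is an $[R/2,2R]$-set, and it covers the ball at radius $R/2$. For (c), sending each such point to a nearest point of $U$ is injective, and the image is an $[a-2r,b+2r]$-set. ∎

**Residuals.** Let $\operatorname{res}(T)=(\rho(x_i,T))_{i=1}^n$. For $u\in\mathbb R_{\ge0}^n$ let $N_u(r)=\#\{i:u_i>r\}$, and abbreviate $N_T=N_{\operatorname{res}(T)}$. We write $u\preceq_{\alpha,\beta}v$ if
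$$N_u(\alpha r)\le\beta N_v(r)\qquad\text{for all }r\ge0 .$$

A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes. An example is $\operatorname{Top}_\ell$, the sum of the $\ell$ largest absolute values. Ky Fan's theorem [7] states that if $\operatorname{Top}_\ell(u)\le\operatorname{Top}_\ell(v)$ for all $\ell$, then $\|u\|\le\|v\|$ in every symmetric norm.

**Lemma 2.2.** *If $u\preceq_{\alpha,\beta}v$ with $\alpha,\beta\ge1$, then $\|u\|\le\alpha\beta\|v\|$ in every symmetric norm.*

*Proof.* We have $\operatorname{Top}_\ell(u)=\int_0^\infty\min\{\ell,N_u(r)\}\,dr\le\beta\int_0^\infty\min\{\ell,N_v(r/\alpha)\}\,dr=\alpha\beta\operatorname{Top}_\ell(v)$. Apply Ky Fan's theorem. ∎

## 3 All norms at once: Euclidean case

Mirsky's theorem concerns symmetric norms of the singular values of the residual matrix. For symmetric norms of the point-to-subspace distances, nothing similar holds. The example below adapts the known one for clustering [15, 9].

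**Theorem 3.1.** *For all integers $k\ge1$ and $\lambda\ge2$ there is a sample of at most $2\lambda^{4k}$ points in $\mathbb R^{2k}$ with the following property. For every $k$-dimensional linear subspace $T$, there are a line $U$ and a symmetric norm such that $\|\operatorname{res}(T)\|>\frac\lambda5\|\operatorname{res}(U)\|$.*

*Proof.* For $j=1,\dots,2k$, take $\lambda^{2j}$ copies of $\lambda^{-j}e_j$. The squared distances from $e_1,\dots,e_{2k}$ to $T$ sum to $k$, so some $e_j$ is at distance at least $1/\sqrt2$ from $T$. For $\ell=\lambda^{2j}$ this gives $\operatorname{Top}_\ell(\operatorname{res}(T))\ge\lambda^j/\sqrt2$. The line $U=\mathbb Re_j$ has
$$\operatorname{Top}_\ell(\operatorname{res}(U))\le\sum_{i<j}\lambda^i+\ell\lambda^{-j-1}\le3\lambda^{j-1}.\qquad∎$$

**Remark.** The norms disagree here because they are sensitive to different scales. A subspace pays one dimension for each scale. The doubling dimension has a separate budget at each scale, and indeed the whole sample is $(3,1)$-homogeneous. The next section exploits this in general.

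## 4 All norms at once: Metric case

**Theorem 4.1.** *Let $S$ be a sample in any metric space $\mathcal X$.*

*(a) For $0<\varepsilon\le\frac12$ there is an $\big(A\cdot O(\frac1\varepsilon\log\frac d\varepsilon),\,d\big)$-homogeneous $T\subseteq\mathcal X$ such that $\operatorname{res}(T)\preceq_{1+\varepsilon,1+\varepsilon}\operatorname{res}(U)$ for every $(A,d)$-homogeneous $U\subseteq\mathcal X$.*

*(b) For $0<\gamma\le1$ there is a $\big((1+\gamma)A+1,\,d\big)$-homogeneous $T\subseteq\mathcal X$ such that $\operatorname{res}(T)\preceq_{\alpha,\alpha}\operatorname{res}(U)$ for every such $U$, where $\alpha=(64d/\gamma)^4$.*

In terms of the doubling dimension, this reads as follows.

**Corollary 4.2.** *For every sample and $0<\varepsilon\le\frac12$ there is a set $T$ with*
$$\operatorname{ddim}(T)\le4d+\log\big(\tfrac1\varepsilon\log\tfrac d\varepsilon\big)+O(1)$$
*such that $\|\operatorname{res}(T)\|\le(1+\varepsilon)\|\operatorname{res}(U)\|$ for every symmetric norm and every $U$ with $\operatorname{ddim}(U)\le d$. Moreover, there is a chain $T_1\subseteq T_2\subseteq\cdots$ with $\operatorname{ddim}(T_k)=O(k)$ in which $T_k$ has this guarantee for $d=k$ and $\varepsilon=2^{-k}$.*

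*Proof.* Apply Theorem 4.1(a) with $A=4^d$ and $\varepsilon/3$, together with Lemmas 2.1 and 2.2. For $d=k$ and $\varepsilon=2^{-k}$ the resulting set is $(2^{O(k)},k)$-homogeneous. Let $T_k$ be the union of the first $k$ of these sets. Leading constants add under unions, so $T_k$ is also $(2^{O(k)},k)$-homogeneous. ∎

We first give a condition under which arbitrarily many homogeneous sets can be merged at bounded cost (Section 4.1). We then prune a sequence of optimal solutions so that it meets this condition (Section 4.2). Section 4.3 proves the matching lower bound.

### 4.1 Merging across scales

**Lemma 4.3.** *Let $q>1$, let $s\ge1$ be an integer, and let $r_1>\dots>r_t\ge0$ satisfy $r_j\ge qr_{j+1}$. Let $U_1,\dots,U_t$ be $(A,d)$-homogeneous. Suppose that $T$ is built by adding points one at a time in rounds $1,\dots,t$, and that each point $u$ added in round $j$ satisfies:*

1. *$u\in U_j$;*
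2. *$u$ is at distance more than $(q-1)r_j$ from all previously added points;*
3. *$\rho(u,U_i)\le2r_i$ for all $i\le j-s$.*

*(a) If $q=1+\varepsilon\le\frac32$, then $T$ is $\big(A\cdot(s+O(\frac1\varepsilon\log\frac d\varepsilon)),\,d\big)$-homogeneous.*

*(b) If $s=1$ and $q=(64d/\gamma)^2$ with $0<\gamma\le1$, then $T$ is $((1+\gamma)A+1,\,d)$-homogeneous.*

*Proof.* Let $W\subseteq T$ be an $[a,b]$-set and put $Z=A(b/a)^d\ge1$. For (a), we divide the rounds into four groups and count the points of $W$ added in each.

*(i) Rounds with $(q-1)r_j\ge b$.* By property 2, these rounds together contribute at most one point.

*(ii) Rounds with $a<(q-1)r_j<b$.* The points from round $j$ form a $[(q-1)r_j,b]$-set in $U_j$. Since $d\ge1$, there are at most $Z\cdot a/((q-1)r_j)$ of them. These bounds are dominated by a geometric series with sum $Zq/(q-1)$.

*(iii) Rounds with $a/(16d)<r_j\le a/(q-1)$.* There are at most $1+\log_q(16d/\varepsilon)$ such rounds, and each contributes at most $Z$ points.

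*(iv) Rounds with $r_j\le a/(16d)$.* If there are any, let $i$ be the first. Rounds $i,\dots,i+s-1$ contribute at most $sZ$ points. By property 3, the points from all later rounds lie within $a/(8d)$ of the single set $U_i$. By Lemma 2.1(c), their number is at most $Z\big(\frac{4d+1}{4d-1}\big)^d\le e^{2/3}Z$.

Adding the four bounds proves (a).

For (b), the rounds with $r_j>a/\sqrt q$ have $(q-1)r_j>a\sqrt q/2$. As in (i) and (ii), they contribute at most $1+4Z/\sqrt q\le1+\gamma Z/2$ points. If any rounds remain, let $i$ be the first. All points from rounds $j\ge i$ lie within $2a/\sqrt q$ of $U_i$. With $y=4/\sqrt q=\gamma/(16d)$, Lemma 2.1(c) bounds their number by $Z\big(\frac{1+y}{1-y}\big)^d\le e^{\gamma/4}Z\le(1+\gamma/2)Z$. ∎

### 4.2 The construction

*Proof of Theorem 4.1.* Fix $q>1$ and an integer $s\ge1$ with $q^{1-s}\le(q-1)^2$. Equivalently,
$$1+\sum_{l\ge s}q^{-l}\le q.\tag{1}$$

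*Choice of scales.* Let $N^*(r)$ be the minimum of $N_U(r)$ over all $(A,d)$-homogeneous $U$. The minimum is attained because the values are integers. The function $N^*$ is nonincreasing and vanishes for large $r$.

It also equals $N^*(0)$ for all small $r>0$. Indeed, $S$ has finitely many subsets. If one of them lies within arbitrarily small distances of $(A,d)$-homogeneous sets, then it is itself $(A,d)$-homogeneous, by Lemma 2.1(c).

Let $\Lambda=\{0\}\cup\{q^i:i\in\mathbb Z\}$. For $r\in\Lambda$, let $g(r)$ be $N^*(r)$ rounded up to an element of $\Lambda$. Let $0=g_1<\dots<g_t$ be the values of $g$, and let $r_j$ be the least $r\in\Lambda$ with $g(r)=g_j$. It exists by the previous paragraph. Both sequences change at least geometrically:
$$r_j\ge qr_{j+1},\qquad g_{j+1}\ge qg_j .$$

*Pruning.* Let $U_j$ attain $N^*(r_j)$, and define
$$G_j=\{x\in S:\ \rho(x,U_i)\le r_i\ \text{ for } i=j\text{ and for all }i\le j-s\}.$$
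The much coarser solutions miss few points. By (1),
$$|S\setminus G_j|\le g_j+\sum_{i\le j-s}g_i\le qg_j.\tag{2}$$

*Merging.* Start with $T=\emptyset$. In round $j=1,\dots,t$, scan the points $x\in G_j$. Whenever $\rho(x,T)>qr_j$, add to $T$ a point $u\in U_j$ nearest to $x$. Since $\rho(x,u)\le r_j$, the point $u$ is farther than $(q-1)r_j$ from all earlier points. Also $\rho(u,U_i)\le r_j+r_i\le2r_i$ for $i\le j-s$. Thus properties 1–3 of Lemma 4.3 hold. At the end, every $x\in G_j$ has $\rho(x,T)\le qr_j$.

*Residuals.* Given $r\ge0$, round it up to $r'\in\Lambda$ and let $g(r')=g_j$. Then $r_j\le r'\le qr$. By (2), every $(A,d)$-homogeneous $U$ satisfies
$$N_T(q^2r)\le N_T(qr_j)\le qg_j\le q^2N^*(r')\le q^2N_U(r).$$

For (a), take $q=1+\varepsilon/3$ and $s=1+\lceil2\log_q(3/\varepsilon)\rceil$, and apply Lemma 4.3(a). For (b), take $q=(64d/\gamma)^2$ and $s=1$, and apply Lemma 4.3(b). ∎

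### 4.3 A matching lower bound

The loss in Theorem 4.1(a) is necessary even if we ask only for norms and compete only against $k$-point sets. Such sets are $(k,d)$-homogeneous for every $d$, and have doubling dimension at most $\log k$.

**Theorem 4.4.** *Let $0<\varepsilon\le\frac14$ and let $k\ge1$ be an integer. There are an integer $m\ge\frac1{2\varepsilon}\ln\frac1{2\varepsilon}$ and a finite metric space $\mathcal X=S$ with the following property. Suppose that $\|\operatorname{res}(T)\|\le(1+\varepsilon)\|\operatorname{res}(U)\|$ for all symmetric norms and all $k$-point sets $U$. Then $\operatorname{ddim}(T)\ge\log(km)$, and $T$ is not $(A',d')$-homogeneous for any $A'<km$ and any $d'$.*

*Proof.* Let $q=1+2\varepsilon$, and let $m$ be the largest integer with $2\varepsilon q^{m-1}\le1$. Then $m>\log_q\frac1{2\varepsilon}\ge\frac1{2\varepsilon}\ln\frac1{2\varepsilon}$.

For each $j\in[m]$ and $a\in[k]$, the space has a *center* $f_{j,a}$ of height $1$, and a *group* $C_{j,a}$ of $\ell_j+km$ points of height $q^j$. We choose the positive integers $\ell_m,\dots,\ell_1$ in this order, so large that
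$$(1+\varepsilon)\Big(\ell_jq^{j-1}+q^mk\sum_{i>j}(\ell_i+km)\Big)<\ell_jq^j.\tag{3}$$
This is possible because $1+\varepsilon<q$.

For distinct points, let $\rho_0$ be the larger of their heights; this is an ultrametric. Obtain $\rho$ by lowering the distance from $f_{j,a}$ to each point of $C_{j,a}$ to $q^{j-1}$. No distance drops by more than $1$, and all remain at least $1$. Hence, for distinct $x,y,z$,
$$\rho(x,z)\le\max\{\rho_0(x,y),\rho_0(y,z)\}\le\max\{\rho(x,y),\rho(y,z)\}+1\le\rho(x,y)+\rho(y,z),$$
so $\rho$ is a metric.

Let $U_j=\{f_{j,1},\dots,f_{j,k}\}$. Every point outside the groups of index greater than $j$ is within $q^{j-1}$ of $U_j$. By (3), $\operatorname{Top}_{\ell_j}(\operatorname{res}(T))<\ell_jq^j$. If $T$ omitted $f_{j,a}$ and had fewer than $km$ points of $C_{j,a}$, then $\ell_j$ points of this group would be at distance at least $q^j$ from $T$, a contradiction.

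So $T$ contains all $km$ centers, or $km$ points of one group. In either case it contains $km$ points of a common height $h$ at mutual distance $h$, which proves the claim about homogeneity. Each of these points is farther than $h/2$ from every other point of $\mathcal X$. Covering them therefore takes $km$ balls of radius $h/2$. ∎

## 5 Computing the approximation in near-linear time

We now access the metric through unit-time distance queries. As in [10], we scale the sample so that its nonzero distances lie in $[\delta,1]$.

**Theorem 5.1.** *Let $0<\varepsilon\le\frac12$ and $A'=A(C/\varepsilon)^{d+3}$, where $C$ is an absolute constant. There is a randomized algorithm that always outputs an $(A',d)$-homogeneous set $T\subseteq S$ and a map $\pi:S\to T$ such that*
$$\big(\rho(x_i,\pi(x_i))\big)_{i=1}^n\ \preceq_{2+\varepsilon,\,1+\varepsilon}\ \operatorname{res}(U)$$
*for every $(A,d)$-homogeneous $U\subseteq\mathcal X$. Its expected runtime is $O\big(A'^2\,n\log n\,\log\frac2\delta\big)$.*

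The competitor $U$ may use points of $\mathcal X$ that the algorithm never sees.

The algorithm passes from coarse scales to fine ones. At each scale it grows a net of the surviving points, and deletes any part of the net that becomes too crowded (Section 5.1). Most of the deleted points are far from any given competitor. However, a deletion may uncover many points, so keeping the net maximal could take quadratic time. We instead grow it by uniform sampling and stop at a random time (Section 5.2). The nets are then merged using Lemma 4.3 (Section 5.3).

It suffices to prove the theorem with factors $2+O(\varepsilon)$ and $1+O(\varepsilon)$. We may therefore assume that $q:=1+\varepsilon=2^{1/m}$ for an integer $m\ge2$. Set
$$\theta_i=q^{-i},\qquad K=\frac A\varepsilon\Big(\frac5\varepsilon\Big)^d,\qquad M=2^dK,\qquad J=\lceil\log n\rceil,$$
and let $t$ be the least integer with $q\theta_t<\delta$.

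### 5.1 Nets with capacities

For $i\le0$, let $V_i=S$ and $P_i=\{x_1\}$. Level $i=1,\dots,t$ produces a set of survivors $V_i\subseteq V_{i-1}$ and a net $P_i\subseteq V_i$ such that
$$\rho(x,P_i)\le\theta_i\qquad\text{for all }x\in V_i.\tag{4}$$
If no point survives, all later sets are empty.

Level $i$ maintains a net $P$ and a set $D$ of deleted points, both initially empty. The *uncovered* points are
$$Y=\{x\in V_{i-1}\setminus D:\ \rho(x,P)>\theta_i\}.$$
For $j\in[J]$ and $p\in P_{i-jm}$, the *bucket* $(j,p)$ is the set $P\cap B(p,2^{j+1}\theta_i)$. Its *capacity* is $K2^{jd}$.

> **Step.** Draw $x\in V_{i-1}$ uniformly at random. If $x\in Y$, insert it into $P$. If some bucket now exceeds its capacity, move all points of one such bucket from $P$ to $D$.
>
> **Trial.** Set $P=D=\emptyset$. Draw $\tau$ uniformly from $\{0,\dots,H-1\}$, where $H=\lceil16Mn(J+1)/\varepsilon\rceil$, and perform $\tau$ steps. The trial succeeds if $|Y|\le\varepsilon|D|$ at the end.

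We repeat trials until one succeeds, and then set $P_i=P$, $D_i=D$ and $V_i=V_{i-1}\setminus(D\cup Y)$. This ensures (4), and also
$$|V_{i-1}\setminus V_i|\le(1+\varepsilon)|D_i|.\tag{5}$$

**Lemma 5.2.** *After every step of level $i$, we have $|P\cap B(x,2^j\theta_i)|\le K2^{jd}$ for all $x\in V_{i-1}$ and all integers $j\ge1$.*

*Proof.* A bucket that overflows contains the point just inserted, so deleting it leaves a subset of the previous net. Hence all buckets respect their capacities after every step. For $j\le J$, (4) gives $p\in P_{i-jm}$ with $\rho(x,p)\le\theta_{i-jm}=2^j\theta_i$, and the bucket $(j,p)$ contains $P\cap B(x,2^j\theta_i)$. For $j>J$ the bound exceeds $n$. ∎

**Lemma 5.3.** *Let $U$ be $(A,d)$-homogeneous. At least $(1-\varepsilon)|D_i|$ points of $D_i$ are at distance more than $(1-\varepsilon)\theta_i/2$ from $U$.*

*Proof.* The set $D_i$ is a disjoint union of deleted buckets. Each is a $[\theta_i,2^{j+2}\theta_i]$-set with more than $K2^{jd}$ points, for some $j$. By Lemma 2.1(c), at most $A(5\cdot2^j/\varepsilon)^d=\varepsilon K2^{jd}$ of its points lie within $(1-\varepsilon)\theta_i/2$ of $U$. ∎

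### 5.2 Stopping at a random time

**Lemma 5.4.** *Each trial succeeds with probability at least $\frac12$.*

*Proof.* Let the steps continue forever, and call a state *bad* if $|Y|>\varepsilon|D|$. For $z\in\{1,2,4,\dots,2^J\}$, a bad state is of *class $z$* if $z/2<|Y|\le z$. Every bad state has a class.

We claim that at most $4Mz/\varepsilon$ insertions are made from states of class $z$. Let $(P,D,Y)$ be the first state of this class, and let $(P',D',Y')$ be any later one. Then $|D'|<z/\varepsilon$.

Consider a point $x$ inserted between these two states, and suppose that it lies in neither $Y$ nor $D'$. Then $x\in P'$, and in the earlier state $x$ was within $\theta_i$ of some $p\in P$. This $p$ left the net before $x$ was inserted, so $p\in D'$. By Lemma 5.2, each $p\in D'$ is within $\theta_i$ of at most $M$ points of $P'$.

No point is inserted twice, so at most $z+(M+1)|D'|$ insertions occur between the two states. The claim follows, since $1+z+(M+1)z/\varepsilon\le4Mz/\varepsilon$.

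A step taken from a state of class $z$ makes an insertion with conditional probability at least $z/(2n)$. The expected number of such steps is therefore at most $8Mn/\varepsilon$. Summing over the $J+1$ classes, the expected number of times at which the state is bad is at most $H/2$. The time $\tau$ is uniform and independent of the steps, so it is bad with probability at most $\frac12$. ∎

### 5.3 Assembling the output

Start with $T=\{x_1\}$ and $\pi\equiv x_1$. After level $i$, scan $P_i$ and add to $T$ each point whose distance from the current $T$ exceeds $\varepsilon\theta_i$. Then, for each $x\in V_i$, reset $\pi(x)$ to a nearest point of $T$. The distance $\rho(x,\pi(x))$ never increases, so by (4) the final map satisfies
$$\rho(x,\pi(x))\le q\theta_i\qquad\text{for all }0\le i\le t\text{ and }x\in V_i.\tag{6}$$

**Lemma 5.5.** *Each $P_i$ is $(16^dK,d)$-homogeneous.*

*Proof.* Let $W\subseteq P_i$ have at least two points, minimum distance $a$ and diameter $b$. Then $i\ge1$ and $\theta_i<a\le1$. Let $h\ge1$ be the least index with $h=i$ or $\theta_h<a/2$, so that $a/4\le\theta_h<a$.

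Since $W\subseteq V_h$, sending each point of $W$ to a nearest point of $P_h$ moves it by at most $\theta_h$. This map is injective, because either it is the identity or $2\theta_h<a$. Its image lies in $B(w,2b)$ for any $w\in W$. The least $j\ge1$ with $2^j\theta_h\ge2b$ satisfies $2^j\le4b/\theta_h\le16b/a$. Lemma 5.2 now gives $|W|\le K(16b/a)^d$. ∎

*Proof of Theorem 5.1.*

*Dimension.* Apply Lemma 4.3(a) with $s=1$, the sets $P_0,P_1,\dots$ and the radii $\theta_0,\theta_1,\dots$. Properties 1 and 2 hold by construction. Property 3 follows from (4), since $P_j\subseteq V_i$ for $j>i$. By Lemma 5.5, $T$ is homogeneous with exponent $d$ and constant
$$16^dK\cdot O\big(\tfrac1\varepsilon\log\tfrac d\varepsilon\big)\le A(C/\varepsilon)^{d+3}.\tag{7}$$

*Residuals.* Fix $U$ and $r\ge0$. Let $i\in\{0,\dots,t\}$ be the largest index such that $i=0$ or $(1-\varepsilon)\theta_i/2\ge r$. The sets $D_1,\dots,D_i$ are disjoint, so (5) and Lemma 5.3 give
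$$|S\setminus V_i|\le(1+\varepsilon)\sum_{h=1}^i|D_h|\le\frac{1+\varepsilon}{1-\varepsilon}\,N_U(r).$$
Now let $x\in V_i$. If $i=t$, then (6) gives $\rho(x,\pi(x))<\delta$, so this distance is zero. Otherwise $(1-\varepsilon)\theta_{i+1}/2<r$, and (6) gives
$$\rho(x,\pi(x))\le q^2\theta_{i+1}<\frac{2(1+\varepsilon)^2}{1-\varepsilon}\,r.$$
This proves the relation $\preceq_{\alpha,\beta}$ with $\alpha=\frac{2(1+\varepsilon)^2}{1-\varepsilon}$ and $\beta=\frac{1+\varepsilon}{1-\varepsilon}$.

*Runtime.* For every completed level $h$ and every $x\in V_h$, we store $\Gamma_h(x)=P_h\cap B(x,2\theta_h)$. By Lemma 5.2 it has at most $M$ points, and for $h\le0$ it is $\{x_1\}$. Buckets are kept as doubly linked lists with counters.

At level $i$, a net point $x$ belongs to the bucket $(j,p)$ exactly when $p\in\Gamma_{i-jm}(x)$. So inserting or deleting a point takes $O(MJ)$ time, and each happens at most once per point in a trial.

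For any $x\in V_{i-1}$, we can find $P\cap B(x,2\theta_i)$ in $O(M)$ time by scanning the bucket $(1,p)$, where $p$ is the point of $\Gamma_{i-m}(x)$ nearest to $x$. This decides whether $x\in Y$, and at the end of the level it yields $\Gamma_i(x)$. A trial thus takes $O(HM+nMJ)=O(M^2\varepsilon^{-1}n\log n)$ time.

To decide whether $p\in P_i$ joins $T$, it suffices to examine the old $\pi(p)$ and the list $\Gamma_i(p)$. Likewise, the new $\pi(x)$ is the old one or a point of $\Gamma_i(x)$, since $q\theta_i\le2\theta_i$. These updates take $O(Mn)$ time per level.

There are $t=O(\varepsilon^{-1}\log\frac2\delta)$ levels, and by Lemma 5.4 each uses at most two trials in expectation. Since $M/\varepsilon\le A'$, the stated bound follows. ∎

**Remark.** Take $m=4$ and $A=4^d$. Then $\alpha\beta<6$, and (7) with Lemma 2.1 gives $\operatorname{ddim}(T)\le13d+O(1)$. The output is therefore a $6$-approximation for LDM, and for every other symmetric norm, in dimension $13d+O(1)$.

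### 5.4 The factor 2

Theorem 4.1 with $\mathcal X=S$ shows that subsets of the sample can achieve ratio $1+\varepsilon$ against other subsets. They cannot be found in near-linear time, even for the maximum norm and against a single point.

**Theorem 5.6.** *Fix $d'\ge1$ and let $k=\lfloor4^{d'}\rfloor$. Suppose that on every $n$-point metric $S$ with distances in $\{1,2\}$, a randomized algorithm makes at most $Q$ queries and, with probability at least $\frac23$, outputs $T\subseteq S$ with*
$$\operatorname{ddim}(T)\le d'\qquad\text{and}\qquad\|\operatorname{res}(T)\|_\infty<2\min_{u\in S}\|\operatorname{res}(\{u\})\|_\infty .$$
*Then $Q=\Omega(n^{1+1/(2k)})$ as $n\to\infty$.*

*Proof.* Define $\rho_0$ by giving each pair distance $2$ with probability $p=n^{-1/(2k)}$ and distance $1$ otherwise, independently. Obtain $\rho$ by choosing a uniformly random point $u$ and resetting all its distances to $1$. On input $\rho$, a correct output is within distance $1$ of every point. It also has at most $k$ points, as is seen by halving a ball of radius $2$ twice.

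Fix $u$ and a set $T\not\ni u$ of size at most $k$. Each point outside $T\cup\{u\}$ is at distance $2$ from $T$ with probability at least $p^k=n^{-1/2}$, independently. So the probability that some such $T$ is correct is at most $kn^ke^{-(n-k-1)/\sqrt n}=o(1)$. Hence, with probability at least $\frac23-o(1)$, the output has at most $k$ points and contains $u$.

Now run the algorithm on $\rho_0$ with the same coins. Let $Z$ consist of the endpoints of all queries answered $2$, together with the output if it has at most $k$ points. Then $\mathbb E|Z|\le2pQ+k$, and $Z$ is independent of $u$. If $u\notin Z$, the two runs coincide, and the output is not a set of at most $k$ points containing $u$. Therefore $(2pQ+k)/n\ge\frac23-o(1)$. ∎

### 5.5 Rademacher bounds

Let $F_L$ be the class of $L$-Lipschitz functions $\mathcal X\to[-1,1]$. Its Rademacher complexity on $S$ is $\hat R_n(F_L;S)=\frac1n\mathbb E\sup_{f\in F_L}\sum_i\sigma_if(x_i)$, where the $\sigma_i$ are independent uniform signs.

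The generalization bounds of [10] add the complexity on the reduced sample to the cost of moving the points. When applied to a computed set of dimension $82d$, their estimate of the first term is $O(Ln^{-1/(82d+1)})$. For our output, the standard chaining argument [5, 18] gives the rate of the target dimension. The same output nearly minimizes the moving cost for every $L$, even when that cost is truncated to reflect the boundedness of $F_L$.

**Corollary 5.7.** *Let $d\ge3$, and let $\pi$ be computed by Theorem 5.1 with $A=4^d$ and $\varepsilon=\frac12$. For all $L\ge1$ we have $\hat R_n(F_L;\pi(S))=O(Ln^{-1/d})$, and every $U$ with $\operatorname{ddim}(U)\le d$ satisfies*
$$\sum_i\min\{1,L\rho(x_i,\pi(x_i))\}\le4\sum_i\min\{1,L\rho(x_i,U)\}.$$

*Proof.* The second claim follows from the identity $\sum_i\min\{1,Lu_i\}=L\int_0^{1/L}N_u(r)\,dr$, since $\frac52\cdot\frac32<4$.

For the first, note that $A'=2^{O(d)}$, so the bound is trivial if $n\le A'$. Otherwise choose $k\ge0$ with $2^k\le(n/A')^{1/d}<2^{k+1}$. Let $Z_j$ be a maximal subset of $T$ with interpoint distances above $2^{-j}$. Then $|Z_j|\le A'2^{jd}$ and $|Z_0|=1$.

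Move each $\pi(x_i)$ to a nearest point of $Z_k$, from there to a nearest point of $Z_{k-1}$, and so on, breaking ties by a fixed rule. On the move from $Z_j$ to $Z_{j-1}$, a function $f\in F_L$ changes by at most $L2^{1-j}$, and the change depends only on the point of $Z_j$. Grouping the signs by that point and applying Cauchy–Schwarz gives
$$\hat R_n(F_L;\pi(S))\le L2^{-k}+\frac1{\sqrt n}+\sum_{j=1}^kL2^{1-j}\sqrt{\frac{A'2^{jd}}n}.$$
The summands grow by a factor of at least $\sqrt2$, and the last is at most $2L2^{-k}$. Finally, $2^{-k}=O(n^{-1/d})$. ∎

## 6 Conclusion

Metric dimensionality reduction can be carried out before an objective is chosen. One set is nearly optimal for all symmetric norms and all outlier thresholds, and it has the same packing exponent as its competitors. For fixed $d$, ratio $1+\varepsilon$ costs a factor $\Theta(\frac1\varepsilon\log\frac1\varepsilon)$ in the leading constant, and ratio $2$ is the threshold for near-linear time.

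Some quantitative questions remain. We do not know whether the $\log d$ in Theorem 4.1(a) is needed when $\varepsilon\gg1/d$. The best coefficient of $d$ in Corollary 4.2 lies between $1$ and $4$. It would also be useful to remove the dependence on the aspect ratio from Theorem 5.1, as was done for nets of doubling inputs in [13].
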